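\documentclass[onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\df}{\operatorname{def}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{How Abrupt Can the Controllability Transition of a Multilayer Network Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
{\bf When all layers of a multiplex network must share their driver nodes, the cavity method predicts a hybrid transition, with a jump in the density of drivers and a square root singularity. Here we ask how much of this behavior the exact minimum of the underlying matching problem can display. We start from an arbitrary multiplex and add independent Poisson links of mean degree $c$ to every layer. We prove that for $c>0$ the expected driver density is H\"older continuous with exponent $1/2$, uniformly in the number of nodes, the number of layers and the initial links. No limit can therefore have a jump. A square root singularity is impossible below a critical degree. Above it, we construct one, using dense initial layers whose number diverges. If $c=0$ is included, the largest drop caused by a small increment $\varepsilon$ of the mean degree is $(1+o(1))/\log_2(1/\varepsilon)$. Under independent random link damage a jump does become possible as the number $M$ of layers diverges, and the smallest possible relative width of the transition is of order $1/\log M$.}
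\end{abstract}
\maketitle

Coupling networks into layers can turn a gradual change into a sudden one. The best known example is the mutually connected component, which emerges with a jump followed by a square root singularity \cite{Buldyrev,Baxter}. If the cost of controlling a network behaved in this way, a negligible change in its density of links could change the number of required inputs by a finite fraction of the system.

In structural controllability \cite{Lin}, the driver nodes of a single network are those left unmatched by a maximum matching \cite{Liu}, and their density in sparse random graphs is known rigorously \cite{KS,BLS}. Menichetti, Dall'Asta and Bianconi \cite{MDB} introduced the multiplex problem in which all layers must use the same drivers. For two Poisson layers their cavity analysis gives a hybrid transition at mean degree $3.2223\ldots$, with a jump in the driver density and a square root singularity in the cavity order parameters. Later work has treated layers with different time scales \cite{Posfai} and has given an exact augmenting path algorithm for the smallest common driver set of two layers \cite{Zheng}, which is an instance of matroid intersection \cite{Edmonds}.

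An elementary observation limits what can happen. One new link saves at most one driver, so with $M$ layers the driver density changes by at most $M\varepsilon$ when the mean degree changes by $\varepsilon$. The jump found in \cite{MDB} is thus a feature of the cavity solution followed there, and cannot occur in the exact minimum. This observation leaves the phenomenon itself open, because it says nothing once $M\geq1/\varepsilon$. Additional layers, or a suitable structure within them, might sharpen the curve into a true hybrid transition. To our knowledge no bound independent of $M$ was known.

Here we prove such bounds and construct examples that match them. We show that under the addition of Poisson links no number of layers and no initial structure can produce a jump. At positive mean degree the strongest possible singularity is a square root, and it can occur only on the dense side of the critical point. At zero mean degree the response can be much stronger, and we find its largest value with the sharp constant. Finally we show that random link damage can produce a jump, and we determine the order of the smallest possible transition window.

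\section*{RESULTS}

Consider $M$ directed layers on the node set $V=\{1,\dots,N\}$. A matching is a set of links with distinct tails and distinct heads. We call $S\subseteq V$ \emph{matchable} in a layer if it is the set of heads of a matching in that layer, and \emph{feasible} if it is matchable in every layer. Subsets of feasible sets are feasible. As in \cite{MDB}, the drivers form the complement of a largest feasible set, and their number is
\begin{equation}
D=N-\max\{|S|: S\text{ is feasible}\}.
\end{equation}
The energy $N_D$ of \cite{MDB} counts replica nodes and equals $MD$.

Each layer $\alpha$ starts with an arbitrary set of \emph{fixed links}. For every ordered pair $j\ne i$, \emph{random links} $j\to i$ then arrive in layer $\alpha$ according to a Poisson process of rate $\kappa^\alpha_{ji}\geq0$. All these processes are independent, and parallel links are kept distinct. Let $D(c)$ be the number of drivers at time $c$. We study the nonincreasing function
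\begin{equation}
n(c)=\frac{\E D(c)}{N}.
\end{equation}
Two choices of the rates are of particular interest.
\begin{itemize}
\item \emph{Poisson links.} All rates equal $1/N$, so $c$ is the added mean degree up to a factor $1-1/N$. With $M=2$ and no fixed links, this is the Poisson duplex of \cite{MDB}.
\item \emph{Random damage.} There are no fixed links, and the rate is $1$ on the links of a given multiplex and $0$ elsewhere. At time $c$ each link of that multiplex is missing independently with probability $e^{-c}$.
\end{itemize}

Whether $S$ is feasible depends only on the links entering $S$. Changing all links that enter one node, in all layers at once, therefore changes $D$ by at most one. For Poisson links this gives the bound $n(c)-n(c+\varepsilon)\le M\varepsilon$ mentioned above. For any rates, the bounded differences inequality \cite{McDiarmid} gives $\Prob(|D(c)/N-n(c)|>\eta)\le2e^{-2\eta^2N}$. Hence $n(c)$ describes typical large networks for every $M$.

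Our main bound holds for all rates.

\begin{theorem}\label{t:main}
Let $d>0$ satisfy $\sum_j\kappa^\alpha_{ji}\le d$ for all $i$ and $\alpha$, and put $\Lambda(u)=\min\{d\cdot u,\ 1+\ln M\}$. For all $N$ and $M$, all fixed links and all $0<c<t$,
\begin{equation}\label{e:main}
n(c)-n(t)\le2\left(\int_c^t\frac{1+2\Lambda(u)}{u}\,\mathrm{d}u\right)^{1/2}.
\end{equation}
\end{theorem}

The reason is that the layers are independent, while the choice of a common driver set carries only $N$ bits. The optimal set cannot exploit favorable accidents in too many layers at once. The proof turns this into a differential inequality (see Methods).

\section*{DISCUSSION}

We first treat Poisson links and then random damage. A \emph{limit curve} is a pointwise limit, on an interval, of the functions $n$ of a sequence of ensembles with Poisson links. The values of $N$ and $M$ and the fixed links may vary arbitrarily along the sequence.

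\paragraph*{Absence of a jump --}
For Poisson links we can take $d=1$, and Theorem \ref{t:main} gives
\begin{equation}\label{e:holder}
n(c)-n(c+\varepsilon)\le2\sqrt{(2+1/c)\,\varepsilon}\qquad(c,\varepsilon>0).
\end{equation}
Every limit curve obeys the same inequality. The fixed links may have any degrees, any clustering, and any overlap or correlation between layers.

\paragraph*{Square root singularities --}
Inequality \eqref{e:holder} leaves room for a square root on either side of a critical point $c^\star$. On the sparse side it is excluded by a stronger bound.

\begin{theorem}\label{t:left}
For Poisson links, all $N$ and $M$, all fixed links and all $0<c_0<t$,
\begin{equation}\label{e:dini}
\int_{c_0}^t\left(\frac{n(c)-n(t)}{t-c}\right)^2\mathrm{d}c\le44\left(2+\frac1{c_0}\right).
\end{equation}
Consequently every limit curve $f$ satisfies $f(c^\star-\varepsilon)-f(c^\star)=o(\sqrt\varepsilon)$ as $\varepsilon\downarrow0$, at every $c^\star>0$.
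\end{theorem}

On the dense side the square root does occur.

\begin{theorem}\label{t:right}
Let $c^\star>0$ and $\varepsilon_0=\min\{1,(c^\star)^2\}$.

(i) Let $\varphi:[0,\varepsilon_0]\to[0,\infty)$ be nondecreasing and concave, with $\varphi(\varepsilon)\le\sqrt\varepsilon/200$. There is a sequence of ensembles with Poisson links, with $N,M\to\infty$, for which $n$ converges uniformly on $[0,c^\star+\varepsilon_0]$ to
\begin{equation}
f(c)=\begin{cases}3/4,&c\le c^\star,\\ 3/4-\varphi(c-c^\star),&c>c^\star.\end{cases}
\end{equation}

(ii) There is a limit curve with $f(c^\star-\varepsilon)-f(c^\star)\ge A\sqrt\varepsilon/\ln^2(1/\varepsilon)$ for all sufficiently small $\varepsilon>0$, where $A>0$ is an absolute constant.
\end{theorem}

The choice $\varphi(\varepsilon)=\sqrt\varepsilon/200$ gives an exact square root singularity, so the exponent in \eqref{e:holder} is optimal. Every exponent in $[1/2,1]$ is realized in the same way. At a given $c^\star$, the sufficient condition in (i) and the necessary condition \eqref{e:holder} on a concave profile differ only by a constant factor. Part (ii) shows that $o(\sqrt\varepsilon)$ in Theorem \ref{t:left} cannot be replaced by any higher power of $\varepsilon$.

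\paragraph*{Effect of the first random links --}
The constant in \eqref{e:holder} diverges as $c\to0$. A multiplex that contains no random links yet can indeed be far more sensitive.

\begin{theorem}\label{t:zero}
For Poisson links, let $\Omega(\varepsilon)$ be the supremum of $n(c)-n(c+\varepsilon)$ over all $N$ and $M$, all fixed links and all $c\ge0$. Then
\begin{equation}
\Omega(\varepsilon)=\frac{1+o(1)}{\log_2(1/\varepsilon)}\qquad(\varepsilon\downarrow0).
\end{equation}
The lower bound holds at $c=0$ along a sequence with $N\to\infty$.
\end{theorem}

In particular, limit curves are continuous at $c=0$ as well.

\paragraph*{A discontinuous transition under random damage --}
For random damage, $d$ is the maximum in-degree and may be arbitrarily large. Theorem \ref{t:main} still shows that, for any rates,
\begin{equation}\label{e:window}
n(c)-n(t)\ge\Delta>0\quad\Longrightarrow\quad\ln\frac tc\ge\frac{\Delta^2}{4(3+2\ln M)}.
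\end{equation}
A drop of fixed size within a relative window $\varepsilon$ thus requires a number of layers exponential in $1/\varepsilon$. That many layers also suffice.

\begin{theorem}\label{t:damage}
Fix $c^\star>0$. Let $N$ be any multiple of $k$, let $M=\lceil e^{c^\star(k-1)}\rceil$, and let every layer be the same disjoint union of complete digraphs on $k$ nodes. Under random damage, for each fixed real $y$ and $k\to\infty$,
\begin{equation}
1-\exp(-e^{-y})-o(1)\le n\Big(c^\star\Big(1+\frac y{\ln M}\Big)\Big)\le2e^{-y}+o(1).
\end{equation}
In particular $n(c)\to1$ for $c<c^\star$ and $n(c)\to0$ for $c>c^\star$.
\end{theorem}

In conclusion, when Poisson links are added, the minimum driver density can show the square root of a hybrid transition but never its jump. A jump is possible for independent links only if both the number of layers and the maximum rate of links into a node diverge. These statements concern the exact minimum, and they do not exclude jumps in other quantities such as the cavity order parameters. The examples in Theorems \ref{t:right} and \ref{t:zero} are extremal constructions, with dense layers whose number grows with $N$. The optimal joint dependence on $M$ and $\varepsilon$ for Poisson links remains open.

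\section*{METHODS}

The proofs of Theorems \ref{t:main} and \ref{t:left} adapt two known ideas. Exposing variables in random order, so that critical ones can be charged to entropy, comes from the satisfiability coding lemma of Paturi, Pudl\'ak and Zane \cite{PPZ}. Introducing an auxiliary field and comparing two partial derivatives comes from percolation theory \cite{AB,AG}.

\paragraph*{Lost and fragile nodes --}
For $X\subseteq V$, let the \emph{defect} $\df^\alpha_u(X)$ be $|X|$ minus the size of a largest subset of $X$ that is matchable in layer $\alpha$ at time $u$. Deleting $\df^\alpha_u(X)$ suitable nodes for each layer makes $X$ feasible, so
\begin{equation}\label{e:repair}
D(u)\le N-|X|+\sum_\alpha\df^\alpha_u(X).
\end{equation}
Among the matchings with heads in $X$, consider those of maximum size. Let $F^\alpha_u(X)$ be the set of nodes that at least one of them does not use as a tail. This set depends only on the links entering $X$.

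For $i\notin X$, the maximum size increases when $i$ is added to $X$ if and only if $i$ receives a link from $F^\alpha_u(X)$. Indeed, such a link extends a maximum matching. Conversely, a larger matching must cover $i$, and deleting its link into $i$ leaves a maximum matching for $X$ that avoids the tail of that link.

With respect to $(X,\alpha,u)$, call $i$ \emph{lost} if it receives no link from $F^\alpha_u(X)$. Call it \emph{fragile} if it receives exactly one such link and this link is random. For $i\in Y$ and $X=Y\setminus\{i\}$, the preceding paragraph gives two facts.
\begin{itemize}
\item[(a)] Deleting $i$ from $Y$ lowers $\df^\alpha_u(Y)$ by one if $i$ is lost, and otherwise leaves it unchanged.
\item[(b)] If $i$ is fragile, there is exactly one random link into $i$ whose deletion changes $\df^\alpha_u(Y)$, and the change is $+1$. Otherwise there is no such link.
\end{itemize}

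\paragraph*{The differential inequality --}
Both theorems follow from the next lemma. It matters for Theorem \ref{t:left} that one function $\mu$ serves for all $c$ and $\delta$.

\begin{lemma}\label{l:key}
Fix $0<c_0<t$ and a continuous function $v$ on $[c_0,t]$ with $v(u)\ge(1+2\Lambda(u))/u$. There is a function $\mu\ge0$ with $\int_0^\infty\mu\le1$ such that, for all $c\in[c_0,t]$ and $\delta\ge0$,
\begin{equation}\label{e:key}
n(c)-n(t)\le\delta+w+\int_\delta^{\delta+w}\mu(s)\,\mathrm{d}s,\qquad\text{where }w=\int_c^tv(u)\,\mathrm{d}u.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: two derivatives.} Choose a largest feasible set $S$ at time $t$ by a deterministic rule that sees the links present at time $t$ but not their arrival times. Give the nodes exponential labels $s_i$ of mean one, independent of each other and of the links. Put
\[
Y_s=\{i\in S:s_i>s\},\qquad x(u,s)=\frac1N\,\E\sum_\alpha\df^\alpha_u(Y_s)\qquad(c_0\le u\le t,\ s\ge0).
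\]
Then $x(t,s)=0$. Let $Na(u,s)$ be the expected number of pairs $(i,\alpha)$ with $i\in Y_s$ fragile with respect to $(Y_s\setminus\{i\},\alpha,u)$. Define $Nb(u,s)$ in the same way for lost nodes.

Condition on the links present at time $t$. Each random link is then present at time $u$ with probability $u/t$, and each node of $S$ lies in $Y_s$ with probability $e^{-s}$, all independently. The conditional expectations defining $x$, $a$ and $b$ are polynomials in these two probabilities. Differentiating one coordinate at a time (Russo's formula) and using (a) and (b) gives
\begin{equation}\label{e:russo}
-u\,\partial_ux=a,\qquad-\partial_sx=b.
\end{equation}
The conditional versions of $a$ and $b$ are at most $Me^{-s}$. By dominated convergence \eqref{e:russo} also holds unconditionally, and $a$ and $b$ are continuous.

\emph{Step 2: an entropy bound.} Define
\[
\lambda(u)=\ln\Big(1+\frac1{2\Lambda(u)}\Big),\qquad
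\mu(s)=\Big[\max_{c_0\le u\le t}\big(\lambda(u)a(u,s)-b(u,s)\ln2\big)\Big]_+ .
\]
Let $u(s)$ be the smallest maximizer, which is a Borel function of $s$. We claim that $\int_0^\infty\mu\le1$.

For a deterministic set $Q\subseteq V$ and $i\in Q$, let $X_i=\{j\in Q:s_j>s_i\}$ and
\[
\xi_{i,\alpha}=\one[\mu(s_i)>0]\Big(\lambda(u(s_i))\,\one[i\text{ fragile}]-\one[i\text{ lost}]\ln2\Big),
\qquad Z(Q)=\sum_\alpha\sum_{i\in Q}\xi_{i,\alpha}.
\]
Here fragile and lost refer to $(X_i,\alpha,u(s_i))$.

Condition on the labels, which are almost surely distinct. Layer by layer, expose the entire arrival processes into the nodes of $Q$, in decreasing order of label. When $(i,\alpha)$ is reached, the set $F=F^\alpha_{u(s_i)}(X_i)$ is already known. If $\mu(s_i)=0$, or if a fixed link goes from $F$ to $i$, then $\xi_{i,\alpha}=0$. Otherwise the number of links from $F$ to $i$ at time $u(s_i)$ is conditionally Poisson, with some mean $\omega\le d\cdot u(s_i)$. Writing $\Lambda=\Lambda(u(s_i))$, we obtain
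\[
\E\big[e^{\xi_{i,\alpha}}\mid\text{past}\big]
=1+\frac{\omega e^{-\omega}}{2\Lambda}-\frac{e^{-\omega}}2
=1+\frac{(\omega-\Lambda)e^{-\omega}}{2\Lambda}\le1+\frac1{2e^2M}.
\]
For the last inequality, if $\Lambda=d\cdot u(s_i)$ then $\omega\le\Lambda$. If instead $\Lambda=1+\ln M$, then $(\omega-\Lambda)e^{-\omega}\le e^{-\Lambda-1}=1/(e^2M)$ and $\Lambda\geq1$.

There are at most $NM$ steps, so $\E e^{Z(Q)}\le e^{N/(2e^2)}$ for every $Q$. Jensen's inequality gives, for the random set $S$,
\[
\E Z(S)\le\ln\sum_{Q\subseteq V}\E e^{Z(Q)}\le N\Big(\ln2+\frac1{2e^2}\Big)<N.
\]
We can also compute $\E Z(S)$ exactly. In the term of node $i$, condition on $s_i=s$. Then $X_i=Y_s\setminus\{i\}$, which does not depend on $s_i$, and the density $e^{-s}$ of $s_i$ equals $\Prob(s_i>s)$. Summing over $i$ and $\alpha$,
\[
\E Z(S)=N\int_{\{\mu>0\}}\big(\lambda(u(s))\,a(u(s),s)-b(u(s),s)\ln2\big)\,\mathrm{d}s=N\int_0^\infty\mu(s)\,\mathrm{d}s.
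\]
This proves the claim.

\emph{Step 3: integration.} By definition $\lambda(u)a(u,s)\le b(u,s)+\mu(s)$. Since $\ln(1+z)\ge z/(1+z)$, we have $1/\lambda(u)\le1+2\Lambda(u)\le u\,v(u)$. Together with \eqref{e:russo} this gives
\begin{equation}
-\partial_ux\le v(u)\big(-\partial_sx+\mu(s)\big).
\end{equation}
Along the curve $\sigma(u)=\delta+\int_u^tv$ it follows that
\[
-\frac{\mathrm{d}}{\mathrm{d}u}\,x(u,\sigma(u))\le v(u)\,\mu(\sigma(u)).
\]
Integrating from $c$ to $t$ and using $x(t,\delta)=0$, we find $x(c,\delta+w)\le\int_\delta^{\delta+w}\mu$. Finally, apply \eqref{e:repair} at time $c$ to $X=Y_{\delta+w}$. Since $\E(N-|S|)=Nn(t)$ and $\E|S\setminus Y_{\delta+w}|\le N(\delta+w)$, we get \eqref{e:key}.
\end{proof}

\paragraph*{Proof of Theorem \ref{t:main} --}
Take $c_0=c$ and $v(u)=(1+2\Lambda(u))/u$, and write $\Delta=n(c)-n(t)$. By \eqref{e:key}, $(\Delta-w-\delta)_+\le\int_\delta^{\delta+w}\mu$. Integration over $\delta\ge0$ gives $(\Delta-w)_+^2/2\le w$, so $\Delta\le w+\sqrt{2w}$. If $w\le1/4$ this is at most $2\sqrt w$. If $w>1/4$, then $\Delta\le1<2\sqrt w$. \qed

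\paragraph*{Proof of Theorem \ref{t:left} --}
Use Lemma \ref{l:key} with the constant $v=2+1/c_0$. For $0<w\le v(t-c_0)$ put $\Delta(w)=n(t-w/v)-n(t)$. For $0<y\le1$ put $I(y)=\int_{y/4}^{3y/4}\mu$.

Suppose that $\Delta(w)\ge y$ and $w\le y/4$. For each $\delta\in[y/4,y/2]$, inequality \eqref{e:key} gives $\int_\delta^{\delta+w}\mu\ge y/4$. Integrating over these $\delta$ yields $wI(y)\ge y^2/16$. Thus every $w$ with $\Delta(w)\ge y$, whether or not $w\le y/4$, satisfies
\[
\frac1w\le\frac4y+\frac{16I(y)}{y^2}.
\]
By Fubini's theorem $\int_0^1I(y)\,\mathrm{d}y/y\le\ln3$, and hence
\[
\int\frac{\Delta(w)^2}{w^2}\,\mathrm{d}w=\int_0^12y\int_{\{\Delta(w)\ge y\}}\frac{\mathrm{d}w}{w^2}\,\mathrm{d}y
\le\int_0^1\Big(8+\frac{32I(y)}y\Big)\mathrm{d}y\le8+32\ln3<44.
\]
The substitution $w=v(t-c)$ gives \eqref{e:dini}.

By Fatou's lemma \eqref{e:dini} holds for a limit curve $f$. Take $t=c^\star$. By monotonicity, the part of the integral over $[c^\star-2\varepsilon,c^\star-\varepsilon]$ is at least $(f(c^\star-\varepsilon)-f(c^\star))^2/(2\varepsilon)$. This part tends to zero because the integral converges. \qed

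\paragraph*{The upper bound in Theorem \ref{t:zero} --}
We use the following form of the Chernoff argument.

\begin{lemma}\label{l:chernoff}
Let $g:2^V\to\mathbb{R}$ satisfy $0\le g(X)-g(X\cup\{i\})\le1$ for all $X$ and $i$. Let $U$ and $R$ contain each node independently with probabilities $p$ and $q=p(e^\beta-1)/\beta\le1$ respectively, where $\beta>0$. Then $\E e^{-\beta g(U)}\le e^{-\beta\E g(R)}$.
\end{lemma}

\begin{proof}
Fix all coordinates but one, and let $g_0$ and $g_0-z$ be the two values of $g$, so that $0\le z\le1$. By convexity $e^{\beta z}-1\le z(e^\beta-1)$, and therefore
\[
(1-p)e^{-\beta g_0}+pe^{-\beta(g_0-z)}\le e^{-\beta g_0}\big(1+pz(e^\beta-1)\big)\le e^{-\beta(g_0-qz)}.
\]
Here $g_0-qz$ is the average of $g$ over this coordinate with probability $q$. It satisfies the hypothesis in the remaining coordinates, so we can iterate.
\end{proof}

Conditioning on the links present at time $c$ turns them into fixed links, so we may assume $c=0$. Let $\varepsilon$ be small, and put $\ell=\ln(1/\varepsilon)$ and $\beta=\ell-\ln\ell$. Let $U^\alpha$ be the set of nodes that receive a random link in layer $\alpha$ by time $\varepsilon$. It contains each node independently with the same probability $p\le\varepsilon$. The corresponding $q$ is at most $1/(\ell\beta)$.

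Take $R$ as in Lemma \ref{l:chernoff}, independent of the links, and define the deterministic function $H(Q)=\sum_\alpha\E\df^\alpha_0(Q\setminus R)$. If $Q$ is feasible at time $\varepsilon$, then $\df^\alpha_0(Q\setminus U^\alpha)=0$ for every $\alpha$. Lemma \ref{l:chernoff} and the independence of the layers give
\[
\Prob(Q\text{ is feasible at time }\varepsilon)\le e^{-\beta H(Q)}.
\]
A largest feasible set $S$ at time $\varepsilon$ therefore satisfies $\E e^{\beta H(S)}\le2^N$, and so $\E H(S)\le N\ln2/\beta$. Applying \eqref{e:repair} at time $0$ to $S\setminus R$, we conclude that
\[
n(0)-n(\varepsilon)\le q+\frac{\ln2}\beta\le\frac{\ln2+1/\ell}{\ell-\ln\ell}=\frac{1+o(1)}{\log_2(1/\varepsilon)}.
\]
This is the required upper bound. \qed

\section*{Supplemental Material}

\subsection{Introduction}

This part contains the examples. Section \ref{s:forbid} constructs a layer that forbids a chosen set until a suitable random link arrives. Section \ref{s:zero} uses it to complete the proof of Theorem \ref{t:zero}. Section \ref{s:block} builds blocks with a narrow transition, and Section \ref{s:profile} combines them to prove Theorem \ref{t:right}. These sections use Poisson links. Section \ref{s:damage} treats random damage and proves Theorem \ref{t:damage}.

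We use Hall's theorem in its defect form \cite{LP}: the defect of $S$ in a layer is the maximum, over $X\subseteq S$, of $|X|$ minus the number of in-neighbors of $X$.

\subsection{Layers that forbid a set}\label{s:forbid}

Let $T\subseteq V$ have size $r\ge3$, and choose $W\subset T$ of size $r-1$. The layer $G_T$ has the following fixed links. Each node of $T$ receives a link from every node of $W$ other than itself. Each node outside $T$ receives a link from every other node of $V$.

Call the layer \emph{released} once a random link from $V\setminus W$ into $T$ has arrived. The release time is exponential with rate $[r(N-r+1)-1]/N$, which tends to $r$ when $r$ is fixed and $N\to\infty$.

\begin{lemma}\label{l:forbid}
If $T\subseteq S$ and $G_T$ is not released, then $S$ is not matchable in $G_T$. In all other cases, every $S\ne V$ is matchable in $G_T$.
\end{lemma}

\begin{proof}
The set $T$ has at least $r$ in-neighbors exactly when the layer is released. Every other nonempty $X\ne V$ satisfies Hall's condition. If $X\not\subseteq T$, it has at least $N-1$ in-neighbors. A single node of $T$ has at least $r-2\ge1$. If $X\subset T$ and $2\le|X|\le r-1$, then every node of $W$ is an in-neighbor of $X$.
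\end{proof}

These layers can also impose constraints that last throughout a bounded time interval. Let $\mathcal F$ be a family of subsets of $V$ that is closed under taking subsets, contains all sets of size at most two, and does not contain $V$. For each $T\notin\mathcal F$ add copies of $G_T$, each with its own random links. Use so many copies that, with probability at least $1-1/N$, every such $T$ still has an unreleased copy at the end of the interval. On this event, by Lemma \ref{l:forbid}, the sets matchable in all these layers are exactly the members of $\mathcal F$, throughout the interval. We say that we \emph{impose} $\mathcal F$.

\subsection{The lower bound in Theorem \ref{t:zero}}\label{s:zero}

Let $\varepsilon$ be small enough that $h=\lceil\frac12\log_2(1/\varepsilon)\rceil\ge2$. Partition $V$ into blocks of $2h$ nodes, and take one layer $G_T$ for each $(h+1)$-subset $T$ of each block. At time $0$ a largest feasible set has $h$ nodes in each block.

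At time $\varepsilon$ we can take $h+1$ nodes in every block that has a released layer. As $N\to\infty$, the probability that a block has none tends to
\[
\exp\Big(-\varepsilon(h+1)\binom{2h}{h+1}\Big)=\exp\Big(-\varepsilon h\binom{2h}h\Big)\le e^{-\sqrt h/2},
\]
since $\binom{2h}h\ge4^h/(2\sqrt h)$ and $\varepsilon4^h\ge1$. Hence
\[
\liminf_{N\to\infty}\big(n(0)-n(\varepsilon)\big)\ge\frac{1-e^{-\sqrt h/2}}{2h}=\frac{1-o(1)}{\log_2(1/\varepsilon)}.
\]
This completes the proof of Theorem \ref{t:zero}. \qed

\subsection{Blocks with a narrow transition}\label{s:block}

Let $0<\varepsilon\le1$ and $t\ge\sqrt\varepsilon$. Put $h=\lceil2/\sqrt\varepsilon\rceil$, so that $2\le h\le3/\sqrt\varepsilon$. A \emph{$(t,\varepsilon)$-block} is a set of $2h$ nodes together with $m$ copies of $G_T$ for each of its $(h+1)$-subsets $T$, where $m$ is given by the next lemma. The block is \emph{open} if, for some $T$, all $m$ copies are released. Its layers always allow $h$ nodes of the block, and they allow some $h+1$ nodes exactly when it is open.

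\begin{lemma}\label{l:block}
There is an integer $m=m(t,\varepsilon)$ for which the probability of being open at time $c$ converges, as $N\to\infty$, to a continuous nondecreasing function $p(c)$ satisfying
\begin{equation}\label{e:ramp}
p(t)-p(c)\ge\frac19\min\Big\{1,\frac{t-c}\varepsilon\Big\}\qquad(0\le c\le t).
\end{equation}
In particular $p(t)\ge1/9$.
\end{lemma}

\begin{proof}
Put $r=h+1$ and $K=\binom{2h}{h+1}\ge2^h$. Since the layers are independent,
\[
p(c)=1-\Big(1-\frac{y(c)}K\Big)^K,\qquad y(c)=K(1-e^{-cr})^m.
\]
Let $m$ be the least positive integer with $y(t)\le1$. As $tr\ge2$, we have $1-e^{-tr}\ge1/2$, so $y(t)\ge1/2$. For $0<c\le t$, the inequality $z/(1-z)\ge-\ln(1-z)$ gives
\[
\frac{y'(c)}{y(c)}=\frac{mre^{-cr}}{1-e^{-cr}}\ge r\ln\frac K{y(c)}\ge r\ln K\ge h^2\ln2\ge\frac1\varepsilon.
\]
Therefore
\[
y(t)-y(c)\ge\tfrac12\big(1-e^{-(t-c)/\varepsilon}\big)\ge\tfrac12(1-e^{-1})\min\{1,(t-c)/\varepsilon\}.
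\]
For $y\le1$ we have $\mathrm{d}p/\mathrm{d}y=(1-y/K)^{K-1}\ge1/e$. Since $(1-e^{-1})/(2e)>1/9$, inequality \eqref{e:ramp} follows. The last assertion is the case $c=0$, because $t\ge\varepsilon$.
\end{proof}

\subsection{Multiplex networks with a prescribed singularity}\label{s:profile}

\subsubsection{Proof of Theorem \ref{t:right}(i)}

We place several systems of blocks on the same nodes and force a large feasible set to use only one of them. The optimum is then the upper envelope of their curves.

Fix $J\ge2$. For $j=1,\dots,J$ put $\varepsilon_j=j\varepsilon_0/J$ and $t_j=c^\star+\varepsilon_j$. Then $t_j\ge\sqrt{\varepsilon_j}$. Let $h_j$ and $p_j$ be the parameters of a $(t_j,\varepsilon_j)$-block, and let $N$ be a multiple of $2^J\prod_jh_j$.

Give each node a type in $\{0,1\}^J$, with all types equally frequent. Let $V_j$ be the set of the $N/2$ nodes whose $j$th bit is one. Pair the nodes of $V_j$ so that partners differ in every bit except the $j$th. Group the pairs into $N/(4h_j)$ sets of $h_j$ pairs, and make each set a $(t_j,\varepsilon_j)$-block, said to be of \emph{level} $j$. For $l\ne j$ such a block has exactly $h_j$ nodes in $V_l$. Its layers therefore place no restriction on subsets of $V_l$.

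Define
\[
\theta_j=\frac{1+4\varphi(\varepsilon_j)}{1+p_j(t_j)/h_j}.
\]
Since $h_j\ge2$ and $4\varphi(\varepsilon_j)\le\sqrt{\varepsilon_j}/27\le p_j(t_j)/h_j$, we have $2/3\le\theta_j\le1$. Select $\lfloor\theta_jN/(4h_j)\rfloor$ blocks of level $j$. Let $\mathcal F_j$ consist of the subsets of their union that have at most $h_j+1$ nodes in each selected block and at most $(\frac14+\varphi(\varepsilon_j))N$ nodes in total.

Fix also a set $S_0$ made of $h_1$ nodes from each block of level one. It has $N/4$ nodes and is matchable in the layers of all blocks. On $[0,c^\star+\varepsilon_0]$, impose the family consisting of $\mathcal F_1,\dots,\mathcal F_J$, the subsets of $S_0$, and the sets of size at most two.

Apart from the bound on its total size, a largest feasible member of $\mathcal F_j$ takes $h_j+1$ nodes from each selected open block and $h_j$ from each other selected block. Blocks open independently. By the law of large numbers,
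\begin{equation}\label{e:envelope}
\lim_{N\to\infty}\big(1-n(c)\big)=\max\Big\{\frac14,\ \max_jg_j(\min\{c,t_j\})\Big\},
\qquad g_j(c)=\frac{\theta_j}4\Big(1+\frac{p_j(c)}{h_j}\Big).
\end{equation}
Here we used that $g_j$ is nondecreasing and that $g_j(t_j)=\frac14+\varphi(\varepsilon_j)$ is the bound on the total density.

For $c^\star\le c\le t_j$, inequality \eqref{e:ramp} gives
\[
g_j(t_j)-g_j(c)\ge\frac1{54h_j}\,\frac{t_j-c}{\varepsilon_j}\ge\frac{\sqrt{\varepsilon_j}}{162}\,\frac{t_j-c}{\varepsilon_j}\ge\varphi(\varepsilon_j)\,\frac{t_j-c}{\varepsilon_j}.
\]
As $\varphi$ is concave and $\varphi(0)=0$, it follows that
\[
g_j(c)\le\frac14+\varphi(\varepsilon_j)\,\frac{c-c^\star}{\varepsilon_j}\le\frac14+\varphi(c-c^\star)=1-f(c).
\]
By monotonicity, $g_j(\min\{c,t_j\})\le1-f(c)$ also holds for $c<c^\star$ and for $c>t_j$. The right side of \eqref{e:envelope} thus equals $1-f(c)$ at each of the points $0,c^\star,t_1,\dots,t_J$.

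Choose $N=N(J)$ so large that $|n-f|\le1/J$ at these points. Both functions are monotone, and $f$ is continuous on the whole interval and constant on $[0,c^\star]$. Hence $n\to f$ uniformly as $J\to\infty$. \qed

\subsubsection{Proof of Theorem \ref{t:right}(ii)}

Now put $\varepsilon_j=2^{-j}$, and choose $j_0\ge2$ with $2^{-j_0}\le\min\{1,(c^\star)^2\}$. For $j_0\le j\le J$, place $\lfloor N/(2h_jj^2)\rfloor$ blocks with parameters $(c^\star,\varepsilon_j)$. All blocks can be disjoint, since $\sum_{j\ge2}j^{-2}<1$. On $[0,c^\star+1]$, impose the family of sets that have at most $h_j+1$ nodes in each block of level $j$, for every $j$.

Let $N\to\infty$ and then $J\to\infty$. The first limit is uniform because the functions are monotone and their limit is continuous. The second is uniform because $\sum j^{-2}$ converges. A diagonal sequence gives the limit curve
\[
f(c)=\text{const}-\sum_{j\ge j_0}\frac{p_j(c)}{2h_jj^2}.
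\]
By \eqref{e:ramp}, $f(c^\star-\varepsilon_j)-f(c^\star)\ge\sqrt{\varepsilon_j}/(54j^2)$. For general small $\varepsilon$, choose $j$ with $\varepsilon_j\le\varepsilon<2\varepsilon_j$ and use monotonicity. \qed

\subsection{The transition under random damage}\label{s:damage}

We prove Theorem \ref{t:damage}. Put $z=Me^{-c(k-1)}$. At $c=c^\star(1+y/\ln M)$ we have $c\to c^\star$ and $z\to e^{-y}$. A node with no incoming link in some layer must be a driver, so
\[
n(c)\ge1-\big(1-e^{-c(k-1)}\big)^M\ge1-e^{-z}.
\]

For the upper bound, consider one complete digraph on $k$ nodes in one layer. Call a pair $(X,Y)$ of subsets of its nodes \emph{empty} if no link from $Y$ to $X$ survives. If the defect of the $k$ nodes is $\ell\ge1$, Hall's theorem gives an empty pair with $|X|+|Y|=k+\ell$, and then $|X|\ge\ell$. Deleting $\ell-1$ nodes from $X$ in all possible ways produces at least $\ell$ empty pairs of total size $k+1$. The defect is thus at most the number of such pairs.

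There are at most $2k^{2a-1}$ pairs of total size $k+1$ whose smaller set has size $a$. Each has at least $a(k-a)$ potential links. For $1\le a\le(k+1)/2$,
\[
a(k-a)-(k-1)=(a-1)(k-a-1)\ge(a-1)(k-3)/2.
\]
The expected defect is therefore at most
\[
2ke^{-c(k-1)}\sum_{a\ge1}\big(k^2e^{-c(k-3)/2}\big)^{a-1}=(2+o(1))\,ke^{-c(k-1)}.
\]
Summing over the $N/k$ digraphs and the $M$ layers, and using \eqref{e:repair} with the set $V$, gives $n(c)\le(2+o(1))z$. The last assertion of the theorem follows from monotonicity by letting $y\to\pm\infty$. \qed

\end{document}
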